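# A DIRECT PROOF OF PROTO-DIFFERENTIABILITY IN FULLY AMENABLE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Constraints, penalties and finite maxima can all be described by composing a convex function with a smooth mapping. Poliquin and Rockafellar [1] showed that, for a large class of problems built in this way, the primal-dual pairs satisfying the first-order conditions have a generalized derivative with respect to perturbations, even when neither solutions nor multipliers are unique. Their proof rests on a second-order calculus imported from [2]. Our purpose is to give a short proof that includes the calculus it needs.

**Definition 1.1** [1]. *A function $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is amenable at $\bar x\in\operatorname{dom}f$ if $f=g\circ F$ near $\bar x$, where $g$ is proper, lower semicontinuous and convex on $\mathbb R^d$, $F$ is $\mathcal C^1$, and*

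$$y\in N(F(\bar x)\,|\operatorname{dom}g),\quad \nabla F(\bar x)^*y=0\quad\Longrightarrow\quad y=0.\tag{1.1}$$

*It is fully amenable there if, in addition, $F$ can be taken $\mathcal C^2$ and $g$ piecewise linear-quadratic. This means that $\operatorname{dom}g$ is a finite union of polyhedra, on each of which $g$ is a polynomial of degree at most two.*

The problem under study is

$$(\mathcal P(u,v))\qquad\text{minimize }\ k(x)+h(G(x)+u)+\langle v,x\rangle\ \text{ over }x\in\mathbb R^n,$$

where $G:\mathbb R^n\to\mathbb R^m$. We write $(\mathcal P)$ for $(\mathcal P(0,0))$. In the *amenable case*, $k$ and $h$ are amenable throughout their domains and $G$ is $\mathcal C^1$. In the *fully amenable case*, they are fully amenable throughout their domains and $G$ is $\mathcal C^2$. The first-order conditions define the mapping

$$M(u,v)=\{(x,y)\mid y\in\partial h(G(x)+u),\ \ -v-\nabla G(x)^*y\in\partial k(x)\}.\tag{1.2}$$

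The main theorem of [1], Theorem 4.2 there, states that in the fully amenable case $M$ is proto-differentiable at every point of its graph, and gives the derivative. We prove it below under the same hypotheses.

The difficulty is to show that $\partial f$ is proto-differentiable when $f$ is fully amenable. The established route has two stages. First, the second-order epi-derivative is computed by constructing parabolic arcs in $\operatorname{dom}f$ and optimizing over them by linear programming duality; see Rockafellar [3] and [4, Theorem 13.14]. Second, epi-convergence is converted into convergence of subgradients through Attouch's theorem; see Poliquin [5] and [4, Theorem 13.40]. Mohammadi, Mordukhovich and Sarabi [6] simplified the first stage and weakened (1.1) to metric subregularity, an extension we do not pursue. They retain both stages.

Here neither stage is needed. We pass to the limit in the subgradient inequality for $g$, testing it at points $F(\bar x)+t\nabla F(\bar x)\omega$, which need not lie in the range of $F$. This identifies all limits of subgradient quotients. One proximal minimization then shows that every candidate limit is attained. The same minimizers give the second-order epi-derivative. No parabolic arcs, duality for such arcs, metric regularity, Moreau envelopes or form of Attouch's theorem enter the argument.

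Both devices have precedents. Proximal minimization goes back to Minty's parameterization of monotone graphs [7]. Gfrerer and Outrata [8] and Gfrerer and Mordukhovich [9, Theorem 3.3] use auxiliary projection problems to produce tangents to graphs of normal cone mappings, in combination with duality and metric subregularity. Christof and Wachsmuth [10, Theorems 2.7 and 2.13] pass to the limit in variational inequalities for difference quotients without Attouch's theorem, and observe that the quotients are recovery sequences. They assume either convergence of the quotients or twice epi-differentiability. The contribution here is the direct estimate (3.6), which allows both properties to be deduced at once.

Section 2 contains the definitions and two preliminary lemmas. The central argument is Theorem 3.1, and Section 4 deduces the main theorem from it by a change of variables. These items make up the whole proof. The remainder of Section 3 recovers the calculus formulas and optimality conditions of [1, Theorems 3.4 and 3.5].

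## 2. SUBGRADIENTS AND DIFFERENCE QUOTIENTS

A vector $v$ is a *regular* subgradient of $f$ at $x\in\operatorname{dom}f$ if

$$f(x')\ge f(x)+\langle v,x'-x\rangle+o(|x'-x|).$$

It is *proximal* if the error term can be taken to be $-c|x'-x|^2$ near $x$. For locally lower semicontinuous $f$, the set $\partial f(x)$ consists of the limits of proximal subgradients at points $x^\nu\to x$ with $f(x^\nu)\to f(x)$. It is empty outside $\operatorname{dom}f$.

We use the basic properties of this set [4, Chapter 8]. It agrees with the one in [1], contains all regular subgradients, is the usual subdifferential when $f$ is convex, and is translated by $\nabla p(x)$ when a smooth function $p$ is added to $f$. The normal cone $N(x|C)$ is that of convex analysis when $C$ is convex. For other sets we need only that it contains the regular subgradients of the indicator of $C$.

Functions $\varphi_t$ *epi-converge* to $\varphi$ as $t\searrow0$ if $\liminf\varphi_t(\xi_t)\ge\varphi(\xi)$ whenever $\xi_t\to\xi$, and each $\xi$ is the limit of some family $\xi_t$ with $\varphi_t(\xi_t)\to\varphi(\xi)$. The epi-derivatives $f'_x$ and $\frac12f''_{x,v}$ are the epi-limits, required to be proper, of

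$$\frac{f(x+t\xi)-f(x)}{t}\qquad\text{and}\qquad \Delta_tf_{x,v}(\xi):=\frac{f(x+t\xi)-f(x)-t\langle v,\xi\rangle}{t^2}.$$

A set-valued mapping $\Gamma$ is *proto-differentiable* at $x$ for $v\in\Gamma(x)$ if the sets $[\operatorname{gph}\Gamma-(x,v)]/t$ have equal outer and inner limits as $t\searrow0$. The common limit is the graph of $\Gamma'_{x,v}$. The two kinds of quotient are linked by

$$\partial(\Delta_tf_{x,v})(\xi)=[\partial f(x+t\xi)-v]/t.\tag{2.1}$$

The following lemmas are standard (cf. [4, 10.6, 10.21, 10.22, 13.9]). We include their proofs.

**Lemma 2.1.** *Let $f=g\circ F$ be amenable at $\bar x$, as in Definition 1.1.*

(a) *Suppose $x^\nu\to\bar x$, $z^\nu\to F(\bar x)$, $y^\nu\in\partial g(z^\nu)$ and $\nabla F(x^\nu)^*y^\nu\to v$. Then $\{y^\nu\}$ is bounded, and its cluster points satisfy $y\in\partial g(F(\bar x))$ and $\nabla F(\bar x)^*y=v$.*

(b) *For $x\in\operatorname{dom}f$ near $\bar x$, one has $\partial f(x)=\nabla F(x)^*\partial g(F(x))$, and all these subgradients are regular.*

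**Proof.** (a) We have $g(z)\ge g(z^\nu)+\langle y^\nu,z-z^\nu\rangle$ for all $z\in\operatorname{dom}g$, and $\liminf g(z^\nu)\ge g(F(\bar x))$. If $|y^\nu|\to\infty$ along a subsequence, division by $|y^\nu|$ produces a unit vector violating (1.1). So $\{y^\nu\}$ is bounded, and we may pass to the limit in the inequality.

(b) For $y\in\partial g(F(x))$, the inequality $f(x')\ge f(x)+\langle y,F(x')-F(x)\rangle$ shows that $\nabla F(x)^*y$ is a regular subgradient.

For the converse, note that (1.1) holds at all $x\in\operatorname{dom}f$ near $\bar x$, since a limit of unit vectors violating it would violate it at $\bar x$. Thus (a) applies at these points, and it suffices to treat a proximal subgradient $v$ at such an $x$. For large $c$, put $p(x')=c|x'-x|^2-\langle v,x'\rangle$. Then $x$ is the unique minimizer of $f+p$ on a small closed ball $U$ centered at $x$.

Since $g$ has an affine minorant, the function

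$$g(z)+p(x')+\tfrac\nu2|F(x')-z|^2$$

has a minimizer $(x^\nu,z^\nu)$ on $U\times\mathbb R^d$, with value at most $f(x)+p(x)$. The same minorant gives $F(x^\nu)-z^\nu\to0$, and lower semicontinuity then gives $x^\nu\to x$. For large $\nu$, minimality in each variable yields

$$y^\nu:=\nu(F(x^\nu)-z^\nu)\in\partial g(z^\nu),\qquad\nabla F(x^\nu)^*y^\nu=-\nabla p(x^\nu)\to v.$$

Now apply (a). □

**Lemma 2.2.** *Let $g$ be convex and piecewise linear-quadratic, and let $\bar z\in\operatorname{dom}g$.*

(a) *The set $\partial g(\bar z)$ is nonempty, and $\partial(g\circ A)(\xi)=A^*\partial g(\bar z)$ whenever $A$ is linear and $A\xi=\bar z$.*

(b) *For $y\in\partial g(\bar z)$, the nonnegative convex functions $\theta_{y,t}:=\Delta_tg_{\bar z,y}$ converge, both pointwise and epigraphically, to a convex piecewise linear-quadratic function $\theta_y=\frac12g''_{\bar z,y}$.*

**Proof.** There are finitely many polyhedral cones $K_i$, vectors $a_i$ and quadratic forms $Q_i$ such that, for small $\zeta$,

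$$g(\bar z+\zeta)=g(\bar z)+\langle a_i,\zeta\rangle+Q_i(\zeta)\quad\text{if }\zeta\in K_i,$$

while $g(\bar z+\zeta)=\infty$ outside these cones.

(a) The epigraph of the directional derivative of $g$ at $\bar z$ is a convex cone and a finite union of polyhedral cones. It is therefore finitely generated, so the directional derivative is a proper polyhedral function. For such functions, subgradients exist throughout the domain and the linear chain rule needs no qualification [11, Theorems 23.10 and 23.9]. This proves (a), because subgradients of a convex function are those of its directional derivative at $0$.

(b) On any bounded set, for all small $t$,

$$\theta_{y,t}(\zeta)=t^{-1}\langle a_i-y,\zeta\rangle+Q_i(\zeta)\quad\text{if }\zeta\in K_i.$$

Nonnegativity forces $\langle a_i-y,\cdot\rangle\ge0$ on $K_i$. Hence $\theta_{y,t}$ increases, as $t\searrow0$, to the function $\theta_y$ equal to $Q_i$ on $K_i\cap(a_i-y)^\perp$ and to $\infty$ outside these sets. This limit is convex. If $\zeta_t\to\zeta$, monotonicity and lower semicontinuity give $\liminf\theta_{y,t}(\zeta_t)\ge\theta_{y,s}(\zeta)$ for each small $s$. Let $s\searrow0$. □

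## 3. SECOND-ORDER CALCULUS AND OPTIMALITY CONDITIONS

We now obtain the theorems of Rockafellar [3] and Poliquin [5] in a single argument.

**Theorem 3.1.** *Let $f=g\circ F$ be fully amenable at $\bar x$, as in Definition 1.1, and let $v\in\partial f(\bar x)$. Put*

$$\bar z=F(\bar x),\quad A=\nabla F(\bar x),\quad H_y=\nabla^2\langle y,F\rangle(\bar x),\quad Y=\{y\in\partial g(\bar z)\mid A^*y=v\}.$$

*Then $f''_{\bar x,v}$ and $(\partial f)'_{\bar x,v}$ exist, and for every $\xi$,*

$$f''_{\bar x,v}(\xi)=\max_{y\in Y}\big\{g''_{\bar z,y}(A\xi)+\langle\xi,H_y\xi\rangle\big\},\tag{3.1}$$

$$(\partial f)'_{\bar x,v}(\xi)=\partial\big(\tfrac12f''_{\bar x,v}\big)(\xi)=\bigcup_{y\in Y(\xi)}\big\{A^*\partial\big(\tfrac12g''_{\bar z,y}\big)(A\xi)+H_y\xi\big\},\tag{3.2}$$

*where $Y(\xi)$ is the set of maximizers in (3.1).*

**Proof.** By Lemma 2.1, $Y$ is nonempty and compact. Fix $\rho>\max_{y\in Y}\|H_y\|$. Since $\langle y,A\xi\rangle=\langle v,\xi\rangle$ for $y\in Y$, the convex function $\theta(\xi):=\theta_y(A\xi)=\lim\theta_{y,t}(A\xi)$ does not depend on $y\in Y$. Define

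$$\varphi_t=\Delta_tf_{\bar x,v},\qquad\varphi(\xi)=\theta(\xi)+\tfrac12\max_{y\in Y}\langle\xi,H_y\xi\rangle,\qquad S(\xi)=\bigcup_{y\in Y(\xi)}\{\partial\theta(\xi)+H_y\xi\}.$$

By Lemma 2.2, $2\varphi$ is the right side of (3.1), $S$ is the last expression in (3.2), and $S(\xi)\ne\emptyset$ whenever $\varphi(\xi)<\infty$.

The function $\varphi+\frac\rho2|\cdot|^2$ is a maximum of convex functions, so $\partial\varphi+\rho I$ is monotone. Also $S(\xi)\subset\partial\varphi(\xi)$, because for $y\in Y(\xi)$ the function $\theta+\frac12\langle\cdot,H_y\cdot\rangle$ lies below $\varphi$ and equals it at $\xi$.

*Step 1: lower bounds.* Given $\xi_t$, write $x_t=\bar x+t\xi_t$ and $\zeta_t=(F(x_t)-\bar z)/t$. For every $y\in Y$,

$$\varphi_t(\xi_t)=\theta_{y,t}(\zeta_t)+\langle y,\zeta_t-A\xi_t\rangle/t.\tag{3.3}$$

Since $\theta_{y,t}\ge0$, Taylor's formula gives $\delta>0$ such that

$$\varphi_t(\omega)\ge-\tfrac\rho2|\omega|^2\quad\text{whenever }|\omega|\le\delta/t.\tag{3.4}$$

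If $\xi_t\to\xi$, then $(\zeta_t-A\xi_t)/t$ is bounded, $\zeta_t\to A\xi$, and the last term in (3.3) tends to $\frac12\langle\xi,H_y\xi\rangle$. Lemma 2.2(b) therefore gives

$$\liminf\theta_{y,t}(\zeta_t)\ge\theta(\xi),\qquad\liminf\varphi_t(\xi_t)\ge\varphi(\xi).\tag{3.5}$$

*Step 2: if $\eta_t\in\partial\varphi_t(\xi_t)$ and $(\xi_t,\eta_t)\to(\xi,\eta)$ along a sequence $t\searrow0$, then $\eta\in S(\xi)$ and $\varphi_t(\xi_t)\to\varphi(\xi)$.*

It suffices to verify this along a subsequence of any given subsequence. By (2.1) and Lemma 2.1, we may assume that

$$v+t\eta_t=\nabla F(x_t)^*y_t,\qquad y_t\in\partial g(F(x_t)),\qquad y_t\to y\in Y.$$

The vectors $y'_t=(y_t-y)/t$ belong to $\partial\theta_{y,t}(\zeta_t)$. They may be unbounded, but

$$A^*y'_t=\eta_t-t^{-1}(\nabla F(x_t)-A)^*y_t\ \longrightarrow\ \eta-H_y\xi.$$

For any $\omega\in\mathbb R^n$, the subgradient inequality at the test point $A\omega$ reads

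$$\theta_{y,t}(A\omega)\ge\theta_{y,t}(\zeta_t)+\langle A^*y'_t,\omega-\xi_t\rangle-\big\langle y_t-y,(\zeta_t-A\xi_t)/t\big\rangle.$$

The last term tends to $0$, and the left side tends to $\theta(\omega)$. Thus

$$\theta(\omega)\ge\limsup\theta_{y,t}(\zeta_t)+\langle\eta-H_y\xi,\omega-\xi\rangle\quad\text{for all }\omega.\tag{3.6}$$

Together with (3.5) and $\theta(0)=0$, this shows that $\theta(\xi)$ is finite and $\eta-H_y\xi\in\partial\theta(\xi)$. Taking $\omega=\xi$ shows that $\theta_{y,t}(\zeta_t)\to\theta(\xi)$. By (3.5) and (3.3),

$$\varphi(\xi)\le\lim\varphi_t(\xi_t)=\theta(\xi)+\tfrac12\langle\xi,H_y\xi\rangle\le\varphi(\xi).$$

Equality holds throughout, so $y\in Y(\xi)$ and both claims follow.

*Step 3: if $\eta\in\partial\varphi(\xi)$, there are $(\xi_t,\eta_t)\in\operatorname{gph}\partial\varphi_t$, for all small $t$, converging to $(\xi,\eta)$.*

Let $\xi_t$ minimize the lower semicontinuous function

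$$\varphi_t(\omega)-\langle\eta,\omega\rangle+\rho|\omega-\xi|^2\quad\text{over }|\omega|\le\delta/t.$$

Comparison with $\omega=0$, using (3.4), gives $\frac\rho2|\xi_t|^2\le\langle\eta+2\rho\xi,\xi_t\rangle$. So $\xi_t$ is bounded, and is interior to the ball for small $t$. Hence

$$\eta_t:=\eta-2\rho(\xi_t-\xi)\in\partial\varphi_t(\xi_t).$$

By Step 2, any cluster point $(\hat\xi,\hat\eta)$ of these pairs lies in $\operatorname{gph}S\subset\operatorname{gph}\partial\varphi$. Monotonicity gives

$$0\le\langle\hat\eta-\eta+\rho(\hat\xi-\xi),\hat\xi-\xi\rangle=-\rho|\hat\xi-\xi|^2.$$

Thus $\xi_t\to\xi$ and $\eta_t\to\eta$, as claimed.

Steps 2 and 3 yield

$$\limsup_{t\searrow0}\operatorname{gph}\partial\varphi_t\subset\operatorname{gph}S\subset\operatorname{gph}\partial\varphi\subset\liminf_{t\searrow0}\operatorname{gph}\partial\varphi_t.$$

All four sets therefore coincide, and by (2.1) we have $(\partial f)'_{\bar x,v}=\partial\varphi=S$. If $\varphi(\xi)<\infty$, choose $\eta\in S(\xi)$. Step 3 supplies $\xi_t\to\xi$, and Step 2 gives $\varphi_t(\xi_t)\to\varphi(\xi)$. If $\varphi(\xi)=\infty$, take $\xi_t=\xi$. With (3.5), this proves that $\varphi_t$ epi-converges to the proper function $\varphi$. □

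The rest of this section is not needed in Section 4. In [1], twice epi-differentiability includes the existence of the first-order epi-derivative. That classical fact also follows by minimization.

**Proposition 3.2.** *If $f$ is amenable at $\bar x$ and $\partial f(\bar x)\neq\emptyset$, then $f'_{\bar x}$ exists and is the support function $\sigma$ of $\partial f(\bar x)$.*

**Proof.** Let $\psi_t$ be the first-order quotient. As all subgradients are regular, $\liminf\psi_t(\xi_t)\ge\sigma(\xi)$ whenever $\xi_t\to\xi$. Moreover, there are $L,\delta>0$ with $\psi_t(\omega)\ge-L|\omega|$ for $|\omega|\le\delta/t$.

Suppose $\sigma(\xi)<\infty$, fix $r>0$, and let $\xi_t$ minimize $\psi_t+\frac r2|\cdot-\xi|^2$ on that ball. As in Step 3, $\xi_t$ is bounded, and $v_t:=r(\xi-\xi_t)\in\partial f(x_t)$ for small $t$, where $x_t=\bar x+t\xi_t$. By Lemma 2.1, $v_t=\nabla F(x_t)^*y_t$ with $y_t\in\partial g(F(x_t))$ bounded, and the cluster points of $v_t$ lie in $\partial f(\bar x)$. Convexity of $g$ gives

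$$\psi_t(\xi_t)\le\langle y_t,F(x_t)-F(\bar x)\rangle/t=\langle v_t,\xi\rangle-r|\xi_t-\xi|^2+o(1).$$

Thus $\limsup[\psi_t(\xi_t)+r|\xi_t-\xi|^2]\le\sigma(\xi)$. Since $\psi_t(\xi_t)\ge-L|\xi_t|$, letting $r\to\infty$ sufficiently slowly as $t\searrow0$ gives a family $\xi_t\to\xi$ with $\psi_t(\xi_t)\to\sigma(\xi)$. □

For a feasible point $\bar x$ of $(\mathcal P)$, put $f=k+h\circ G$ and $B=\nabla G(\bar x)$. The constraint qualification of [1] is

$$y\in N(G(\bar x)\,|\operatorname{dom}h),\quad-B^*y\in N(\bar x\,|\operatorname{dom}k)\quad\Longrightarrow\quad y=0.\tag{3.7}$$

Let $Y_v=\{y\in\partial h(G(\bar x))\mid v-B^*y\in\partial k(\bar x)\}$. In the fully amenable case, for $y\in Y_v$ and $w=v-B^*y$, put

$$E_{v,y}(\xi)=k''_{\bar x,w}(\xi)+h''_{G(\bar x),y}(B\xi)+\langle\xi,\nabla^2\langle y,G\rangle(\bar x)\xi\rangle.$$

**Theorem 3.3** [1, Theorem 3.4]. *In the amenable case, suppose (3.7) holds. Then $f$ is amenable at $\bar x$ and*

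$$\partial f(\bar x)=\partial k(\bar x)+B^*\partial h(G(\bar x)).$$

*When this set is nonempty, $f'_{\bar x}(\xi)=k'_{\bar x}(\xi)+h'_{G(\bar x)}(B\xi)$.*

*In the fully amenable case the set is nonempty, $f$ is fully amenable at $\bar x$, and for every $v\in\partial f(\bar x)$,*

$$f''_{\bar x,v}(\xi)=\max_{y\in Y_v}E_{v,y}(\xi),\tag{3.8}$$

$$(\partial f)'_{\bar x,v}(\xi)=\bigcup_y\big\{(\partial k)'_{\bar x,v-B^*y}(\xi)+B^*(\partial h)'_{G(\bar x),y}(B\xi)+\nabla^2\langle y,G\rangle(\bar x)\xi\big\},\tag{3.9}$$

*where the union is over the maximizers in (3.8).*

The nonemptiness proviso is implicit in [1], where epi-derivatives must be proper.

**Proof.** Take local representations $k=g_1\circ F_1$ and $h=g_2\circ F_2$. Then $f=g\circ F$, with $g(z_1,z_2)=g_1(z_1)+g_2(z_2)$ and $F=(F_1,F_2\circ G)$. For $p=(p_1,p_2)$, set $w=\nabla F_1(\bar x)^*p_1$ and $y=\nabla F_2(G(\bar x))^*p_2$, so that $\nabla F(\bar x)^*p=w+B^*y$.

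If $p$ is normal to $\operatorname{dom}g$ at $F(\bar x)$, then $w$ and $y$ are regular normals to $\operatorname{dom}k$ and $\operatorname{dom}h$. If also $w+B^*y=0$, then (3.7) gives $y=0$ and $w=0$, and (1.1) for $k$ and $h$ gives $p=0$. So $f$ is amenable. The first-order formulas follow by applying Lemma 2.1 and Proposition 3.2 to $f$, $k$ and $h$.

In the fully amenable case, $g$ is piecewise linear-quadratic, $\partial f(\bar x)\neq\emptyset$ by Lemma 2.2(a), and $g''$ is the sum of $g_1''$ and $g_2''$ by Lemma 2.2(b). Furthermore,

$$\nabla^2\langle p,F\rangle(\bar x)=\nabla^2\langle p_1,F_1\rangle(\bar x)+B^*\nabla^2\langle p_2,F_2\rangle(G(\bar x))B+\nabla^2\langle y,G\rangle(\bar x).$$

The expressions in braces in (3.1) and (3.2) thus split into a term for $k$, a term for $h$, and a term for $G$. For fixed $y\in Y_v$, the vectors $p_1$ and $p_2$ range independently over the multiplier sets for $(k,w)$ and $(h,y)$. Maximizing over these first gives (3.8).

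When the maximum is finite, $p$ is a maximizer exactly when $y$, $p_1$ and $p_2$ maximize their respective expressions. This gives (3.9). When it is infinite, both sides of (3.9) are empty. □

**Theorem 3.4** [1, Theorem 3.5]. *Let $\bar x$ be feasible in the fully amenable case of $(\mathcal P)$.*

(a) *If $\bar x$ is locally optimal and (3.7) holds, then $Y_0\ne\emptyset$, and for each $\xi$ some $y\in Y_0$ satisfies $E_{0,y}(\xi)\ge0$.*

(b) *If $Y_0\neq\emptyset$ and for each $\xi\ne0$ some $y\in Y_0$ satisfies $E_{0,y}(\xi)>0$, then $f(x)\ge f(\bar x)+\varepsilon|x-\bar x|^2$ near $\bar x$ for some $\varepsilon>0$. Condition (3.7) is not required here.*

**Proof.** In (a), local optimality gives $0\in\partial f(\bar x)$ and $f''_{\bar x,0}\ge0$, so Theorem 3.3 applies.

If (b) fails, there are a sequence $t\searrow0$ and unit vectors $\xi_t\to\xi$ with $\limsup\Delta_tf_{\bar x,0}(\xi_t)\le0$. Put $\zeta_t=[G(\bar x+t\xi_t)-G(\bar x)]/t$. For every $y\in Y_0$,

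$$\Delta_tf_{\bar x,0}(\xi_t)=\Delta_tk_{\bar x,-B^*y}(\xi_t)+\Delta_th_{G(\bar x),y}(\zeta_t)+\langle y,\zeta_t-B\xi_t\rangle/t.$$

Taking lower limits and using Theorem 3.1 for $k$ and $h$, we get $E_{0,y}(\xi)\le0$ for every $y\in Y_0$, a contradiction. □

## 4. APPLICATION TO PERTURBED PRIMAL-DUAL PAIRS

In [1], the mapping $M$ is obtained by permuting the coordinates in the graph of the subgradient mapping of $k(x)+h(G(x)+u)$, whose derivative is then found by a chain rule. A nonlinear change of coordinates lets us omit that chain rule.

**Theorem 4.1** [1, Theorem 4.2]. *In the fully amenable case, let $(\bar x,\bar y)\in M(\bar u,\bar v)$, and put*

$$\bar z=G(\bar x)+\bar u,\quad B=\nabla G(\bar x),\quad\bar w=-\bar v-B^*\bar y,\quad H=\nabla^2\langle\bar y,G\rangle(\bar x).$$

*Then $M$ is proto-differentiable at $(\bar u,\bar v)$ for $(\bar x,\bar y)$, and $(x',y')\in M'_{(\bar u,\bar v),(\bar x,\bar y)}(u',v')$ if and only if*

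$$y'\in(\partial h)'_{\bar z,\bar y}(Bx'+u'),\qquad-v'-B^*y'-Hx'\in(\partial k)'_{\bar x,\bar w}(x').\tag{4.1}$$

**Proof.** The mapping

$$\Phi(u,v,x,y)=\big(x,\ -v-\nabla G(x)^*y,\ G(x)+u,\ y\big)$$

is a $\mathcal C^1$ diffeomorphism, with inverse $(x,w,z,y)\mapsto(z-G(x),\,-w-\nabla G(x)^*y,\,x,\,y)$. By (1.2), it carries $\operatorname{gph}M$ onto $\operatorname{gph}\partial k\times\operatorname{gph}\partial h$.

Let $\bar q=(\bar u,\bar v,\bar x,\bar y)$ and $\Phi_t(q)=[\Phi(\bar q+tq)-\Phi(\bar q)]/t$. Theorem 3.1, applied to $k$ and to $h$, gives

$$\Phi_t\big([\operatorname{gph}M-\bar q]/t\big)\ \longrightarrow\ \operatorname{gph}(\partial k)'_{\bar x,\bar w}\times\operatorname{gph}(\partial h)'_{\bar z,\bar y}.$$

The mappings $\Phi_t$ and $\Phi_t^{-1}$ converge uniformly on bounded sets to $\nabla\Phi(\bar q)$ and its inverse. Hence $[\operatorname{gph}M-\bar q]/t$ converges to the inverse image of this product under

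$$\nabla\Phi(\bar q)(u',v',x',y')=(x',\ -v'-B^*y'-Hx',\ Bx'+u',\ y').$$

That inverse image is described by (4.1). □

By the first equality in (3.2), the relations (4.1) are the first-order conditions, in the sense of (1.2), for the problem

$$\text{minimize }\ \tfrac12k''_{\bar x,\bar w}(x')+\tfrac12\langle x',Hx'\rangle+\tfrac12h''_{\bar z,\bar y}(Bx'+u')+\langle v',x'\rangle\ \text{ over }x'\in\mathbb R^n.$$

This is the derivative problem of [1], so its interpretation of the perturbations is recovered as well.
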